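# Information-Based Subdata Selection for Non-linear Models: Optimal Bounds at the True Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-linear model, the information in a subdata depends on the unknown $d$-dimensional parameter. The existing A-, D-, and E-bounds for information-based selection are evaluated at a pilot estimate and contain an uncontrolled correlation factor. We prove a finite-sample bound at the true parameter. For any distribution describing the uncertainty left by the pilot, one subdata of size $n$ nearly dominates, in the Loewner order and with high probability, any given competitor whose size is a small multiple of $n/d$. No condition on tails, correlations, smoothness, or pilot accuracy is needed. The order $n/d$ is optimal, and a randomized algorithm comes arbitrarily close to the optimal constant. For logistic and Poisson regression, we determine the best attainable order of every eigenvalue of the true information matrix.

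**Keywords:** Generalized linear models, Information matrix, Leverage score, Pilot estimator, Super-efficiency

## 1 Introduction

When a dataset is very large, or its responses are costly to measure, the analysis is often restricted to $n$ of the $N$ available points. The choice of these points determines how much can be learned about the model.

Optimal subsampling chooses them to approximate the full data estimator (Wang et al., 2018). Information-based optimal subdata selection (IBOSS) chooses them to enlarge the Fisher information. For linear regression, Wang et al. (2019) showed that IBOSS can be super-efficient: its information grows with $N$ even when $n$ is fixed. Q. Cheng et al. (2020) considered logistic regression. Yu et al. (2023) treated a broad class of non-linear models, and their main result, Theorem 3, bounds the A-, D-, and E-criteria of the IBOSS subdata.

That theorem concerns the information at a pilot estimate, whereas estimation efficiency depends on the information at the true parameter. The near-optimality guarantees of Madan et al. (2019), Allen-Zhu et al. (2021), Lau and Zhou (2022), and Yang et al. (2026) are likewise stated for known information matrices. Kolossov et al. (2023) allow an imperfect surrogate model, but keep a fixed fraction of the data. Bayesian optimal design accounts for parameter uncertainty (Chaloner and Larntz, 1989). Its equivalence theory, however, concerns approximate designs, whose support can grow without bound as the uncertainty increases (Braess and Dette, 2007).

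This paper makes three contributions. First, we bound the true information of a subdata of exact size $n$, for every model in the class of Yu et al. (2023) and every dataset. Second, we show that the bound is optimal, and that one subdata can satisfy both it and the earlier pilot bound. Third, we determine how much super-efficiency survives pilot error in logistic and Poisson regression. In the logistic example the true information of IBOSS tends to zero, while ours has the best possible order.

Section 2 gives the setting, and Section 3 discusses the criteria and the earlier bound. Section 4 contains the algorithm and the main theorem. Section 5 gives the asymptotic consequences. All proofs are in the Appendix.

## 2 The framework

Let $x_1,\dots,x_N$ be the covariates and $\theta\in\mathbb R^d$ the parameter. As in Yu et al. (2023), the information of a subdata $S\subseteq\{1,\dots,N\}$ has the form

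$$\mathcal I(S,\theta)=\sum_{i\in S}z_iz_i^{\mathrm T},\qquad z_i=z(x_i,\theta)\in\mathbb R^d. \tag{1}$$

We require only that $z$ be measurable.

**Example 1.** In a generalized linear model, $z=\sqrt{v(x^{\mathrm T}\theta)}\,x$. Logistic regression has $v(t)=e^t/(1+e^t)^2$, and Poisson regression has $v(t)=e^t$.

**Example 2.** In a non-linear regression with mean $\mu(x,\theta)$ and standard normal errors, $z=\partial\mu(x,\theta)/\partial\theta$.

We describe what is known about $\theta$, given the covariates and the pilot, by an arbitrary distribution $\pi$. It may be the posterior distribution given a pilot sample. A point mass at the pilot estimate $\tilde\theta$ gives the setting of the earlier theorem.

A *selection rule* may use the covariates, $\pi$, and its own random numbers, but not the value of $\theta$. Probabilities refer to $\theta\sim\pi$ and to these random numbers. When the covariates are assumed random, probabilities include them as well.

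We write $\succeq$ for the Loewner order, $\lambda_1\le\dots\le\lambda_d$ for eigenvalues, and $S+j$ for $S\cup\{j\}$.

## 3 Optimality criteria

Let $\psi(M)$ be any of $\operatorname{tr}(M^{-1})$, $\det(M)^{-1/d}$, and $1/\lambda_1(M)$, with $\psi=\infty$ for singular $M$. These are the A-, D-, and E-criteria. For $c>0$, the relation $M\succeq cM'$ implies $\psi(M)\le\psi(M')/c$ for all three.

For $n=2dr$, IBOSS goes through the coordinates of $\tilde z_i=z(x_i,\tilde\theta)$. In each coordinate it takes the $r$ largest and the $r$ smallest remaining points. Let $\tilde R$ be the correlation matrix of the selected $\tilde z_i$, and let $\tilde D$ be diagonal with entries $\max_i\tilde z_{ij}^2$. Yu et al. (2023, Theorem 3) state that, as $N\to\infty$,

$$\psi\{\mathcal I(S,\tilde\theta)\}\le\frac{2d^2}{r\lambda_1(\tilde R)}\,\psi(\tilde D)\{1+o_P(1)\}. \tag{2}$$

They assume that $\tilde z_{(r)j}-\tilde z_{(1)j}$ and $\tilde z_{(N)j}-\tilde z_{(N-r+1)j}$ are negligible relative to the range of coordinate $j$. Their proof also uses that this range is at least $\{1+o_P(1)\}\max_i|\tilde z_{ij}|$. We call these the *tail conditions*. They do not ensure that the subdata is informative.

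**Proposition 1.** *Consider logistic regression with independent $x_i\sim N(\mu,\Sigma)$, $\Sigma\succ0$. Let $n$ and $\tilde\theta$ be fixed, with at least two entries of $\tilde\theta$ nonzero. Then the tail conditions hold, but the IBOSS subdata satisfies $\lambda_1\{\mathcal I(S,\tilde\theta)\}\to0$ in probability. If $\pi$ is any fixed distribution with a density, then $\mathcal I(S,\theta)\to0$ in probability.*

In this example the A- and E-bounds in (2) therefore diverge, contrary to the discussion after Proposition 4 of Yu et al. (2023). At the true parameter, the whole information matrix vanishes.

We use instead the leverage that an omitted point would have if it were added. With $^+$ denoting the Moore–Penrose inverse, put

$$g_j(S,\theta)=z_j^{\mathrm T}\mathcal I(S+j,\theta)^+z_j\quad(j\notin S),\qquad g_j(S,\theta)=0\quad(j\in S).$$

This number lies in $[0,1]$ and does not increase when $S$ grows. It controls the comparison with every other subdata.

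**Proposition 2.** *For subdata $S$ and $T$, let $\Lambda=\sum_{j\in T}g_j(S,\theta)$. Then $\mathcal I(S,\theta)\succeq(1-\Lambda)\mathcal I(S\cup T,\theta)$. Moreover, $(1+2\Lambda)\mathcal I(S,\theta)\succeq\mathcal I(T\setminus T_0,\theta)$ for some set $T_0$ of at most $2\Lambda$ points.*

Our aim is thus to make $\max_jEg_j(S,\theta)$ small. For known $\theta$, a nonsingular D-optimal subdata has $g_j\le d/(n+1)$, because $j$ has the smallest leverage in $S+j$. This is the familiar exact-design form of the Kiefer and Wolfowitz (1960) theorem; see Madan et al. (2019). Maximizing the expected log determinant does not extend it to unknown $\theta$.

**Example 3.** Let $d=1$, and label both the points and the parameter values by $0,\dots,n$. Put $\pi(0)=1-\alpha$ and $\pi(i)=\alpha/n$ for $i\ge1$. Let $z_i^2=1$ when $\theta\ne i$. When $\theta=i$, let $z_i^2$ equal $K$ for $i=0$ and $e^K$ for $i\ge1$. For large $K$, the Bayesian D-optimal subdata of size $n$ omits point $0$. With probability $1-\alpha$, that single point has $K/n$ times the information of the whole subdata.

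## 4 The proposed method

The following algorithm raises the weight of points that trial subdata fail to represent.

**Algorithm 1.** Choose $0<\eta\le1$, and let $t_{\max}=\lceil3(n+1)\log N/(d\eta^2)\rceil$.

(1) Set $w_1=\dots=w_N=1$, and draw $t^*$ uniformly from $\{1,\dots,t_{\max}\}$.

(2) For $t=1,\dots,t^*$:

  (a) draw $n$ indices independently with probabilities proportional to $w_j$, and let $S_t$ be the set of distinct indices;

  (b) draw $\theta_t$ from $\pi$ independently, and multiply each $w_j$ by $1+\eta g_j(S_t,\theta_t)$.

(3) Return $S_{t^*}$, completed arbitrarily to size $n$.

**Theorem 3.** *Consider any model (1), any covariates, any $\pi$, and any $1\le n<N$.*

*(a) The output $S$ of Algorithm 1 satisfies $\max_jEg_j(S,\theta)\le\tau$ with $\tau=(1+\eta)d/(n+1)$.*

*(b) There is a nonrandom subdata $S$ of size $n$ that satisfies the same bound with $\tau=88d/n$.*

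*In either case, let $T$ be chosen by any other selection rule, with $|T|\le m$, and let $0<\alpha<1$. With probability at least $1-\alpha$,*

$$\mathcal I(S,\theta)\succeq(1-m\tau/\alpha)\,\mathcal I(S\cup T,\theta), \tag{3}$$

$$\mathcal I(S,\theta)\succeq(1+2m\tau/\alpha)^{-1}\,\mathcal I(T\setminus T_0,\theta)\quad\text{for some }T_0\text{ with }|T_0|\le2m\tau/\alpha. \tag{4}$$

*If $m\tau<\alpha$, then on the same event $\psi\{\mathcal I(S,\theta)\}\le(1-m\tau/\alpha)^{-1}\psi\{\mathcal I(T,\theta)\}$ for all three criteria.*

Inequality (3) applies to competitors of size up to a multiple of $n/d$. Inequality (4) also covers $m=n$. Apart from $O(d/\alpha)$ points, which may depend on $\theta$, such a competitor has at most $O(d/\alpha)$ times the information of $S$. The next result shows that the size restriction in (3) and the deletion in (4) are necessary.

**Theorem 4.** *Let $n\ge d$, $m\ge1$, $N\ge n+m$, and $c>0$. There are a model as in Example 2, covariates, and a distribution $\pi$ such that every subdata $S$ of size $n$ has $Eg_j(S,\theta)=d/(n+1)$ for all $j\notin S$. Moreover, for every $T$ of size $m$ disjoint from $S$,*

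$$P\{\mathcal I(S,\theta)\succeq c\,\mathcal I(T,\theta)\}\le(1+m/n)^{-d}.$$

Averaging over $j$ shows that every randomized rule has $\max_jEg_j\ge(1-n/N)d/(n+1)$ in this model. Hence Theorem 3(a) is optimal up to the factor $1+\eta$, and Theorem 3(b) is optimal up to an absolute constant.

**Remark 1.** Part (a) combines the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001), used for leverages by Cohen et al. (2015), with multiplicative weights (Freund and Schapire, 1999). Its output is analogous to the stable lotteries of Y. Cheng et al. (2020) in committee selection. Part (b) borrows the geometrically decreasing budgets of Jiang et al. (2020). Their argument uses a total preference order, whereas the Loewner order is partial. The new ingredients are a recursion on the dimension not yet covered and a volume estimate that makes a final D-optimal step effective.

**Remark 2.** Algorithm 1 costs $O(Nnd\eta^{-2}\log N)$ operations when $n\ge d$, apart from drawing $\theta_t$ and evaluating $z$. This exceeds the $O(Nd)$ cost of IBOSS, so the method is mainly suited to expensive responses. Part (b) is an existence result.

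**Remark 3.** The guarantee is in probability under $\pi$, and Theorem 4 shows that it cannot hold at every parameter value. If the actual law of $\theta$ has density at most $\kappa$ with respect to $\pi$, the conclusions hold with $\kappa\tau$ in place of $\tau$. Like (2), our results concern information matrices rather than finite-sample estimation error.

## 5 Asymptotic Analysis

The new guarantee can be obtained without giving up the earlier one.

**Corollary 5.** *Let $d\ge2$ and $n=2dr$ with $r$ even. Join the IBOSS subdata of size $n/2$ to a subdata of size $n/2$ from Theorem 3, and complete the union to size $n$. The result satisfies (3) and (4) with $2\tau$ in place of $\tau$. Under the tail conditions, it also satisfies (2) with $4$ in place of $2d^2$, where $\tilde R$ is its own correlation matrix.*

We now turn to the two models analyzed by Yu et al. (2023). Let $d\ge2$, fix $\tilde\theta\ne0$ and $V\succ0$, and take

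$$\pi=N(\tilde\theta,\epsilon^2V),\qquad0<\epsilon\le1.$$

A pilot sample of size $n_0$ corresponds to $\epsilon=n_0^{-1/2}$. The covariates are independent with density $f$, and are independent of $\theta$. Below, $\lambda_j$ denotes an eigenvalue of $\mathcal I(S,\theta)$. The constant $K$ depends only on $\alpha$, $f$, $\tilde\theta$, and $V$, so $n$ and $\epsilon$ may vary with $N$.

**Theorem 6.** *Consider logistic regression with $c_1e^{-c_2\|x\|^\beta}\le f(x)\le c_3e^{-c_4\|x\|^\beta}$, where all constants are positive. Put*

$$L=(\log N)^{1/\beta},\qquad J=\min\{nL^2,\ nL/\epsilon,\ n^2/\epsilon^2\}.$$

*For each $\alpha\in(0,1)$ there is $K$ such that, if $K\le n\le\sqrt N$, each of the following holds with probability at least $1-\alpha$.*

*(a) For any rule selecting $n$ points, $\lambda_1\le Kn$ and $\lambda_d\le KJ$.*

*(b) For either subdata in Theorem 3, $\lambda_1\ge n/K$ and $\lambda_2\ge J/K$.*

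The best attainable order is therefore $1/n$ for the A- and E-criteria and $(nJ^{d-1})^{-1/d}$ for the D-criterion. For normal covariates and finite normal mixtures,

$$J=\min\{n\log N,\ n\sqrt{n_0\log N},\ n^2n_0\}.$$

The gain of $\log N$ is available in exactly $d-1$ directions, and it is attained if and only if $n_0$ is at least of order $\log N$. For fixed $n$ and $n_0$, no rule makes the true information diverge.

**Theorem 7.** *Consider Poisson regression with $x_i\sim N(0,I_d)$. Put*

$$L=\sqrt{2\log N},\qquad\nu=n(1+\epsilon\sqrt L)^{-(d-1)},\qquad J=\nu e^{L\|\theta\|}.$$

*For each $\alpha\in(0,1)$ there is $K$ such that, if $N\ge K$ and $n\le e^{L/2}$, each of the following holds with probability at least $1-\alpha$.*

*(a) For any rule selecting $n$ points, $\lambda_{d-1}\le KLJ$ and $\lambda_d\le KL^2J$.*

*(b) If $\nu\ge K$, then either subdata in Theorem 3 has $\lambda_1\ge LJ/K$ and $\lambda_d\ge L^2J/K$.*

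Here pilot error leaves the order of the information unchanged exactly when $n_0$ is at least of order $\sqrt{\log N}$. Algorithm 1 attains the rates of both theorems without being told which regime applies.

## Appendix A Proofs

### A.1 Proof of Proposition 1

Put $t=x^{\mathrm T}\tilde\theta$. Since $\tilde\theta$ is not a multiple of a coordinate vector, coordinate $j$ of $x$ equals $b_j+c_jt+\sigma_j\xi_j$, where $\sigma_j>0$ and $\xi_j\sim N(0,1)$ is independent of $t$. The function $\sqrt{v(t)}(1+|t|)$ is bounded, so

$$\tilde z_{ij}=\sqrt{v(t_i)}\,\sigma_j\xi_{ij}+O(1).$$

Let $a_N=\sigma_j\sqrt{2\log N}$ and fix $u>0$. We have $\max_i|\sigma_j\xi_{ij}|=\{1+o_P(1)\}a_N$. For either sign, the $n$ largest values of $\pm\sigma_j\xi_{ij}$ among points with $|t_i|\le u$ are also $\{1+o_P(1)\}a_N$.

The function $v$ decreases strictly in $|t|$ from $1/4$. So, with probability tending to one, the $n$ largest values of $\pm\tilde z_{ij}$ occur at points with $|t_i|\le2u$. Letting $u\to0$ shows that these values are $\{1/2+o_P(1)\}a_N$, which gives the tail conditions.

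Every IBOSS point is one of these extreme points for some $j$. Hence $\tilde\theta^{\mathrm T}\mathcal I(S,\tilde\theta)\tilde\theta\le nu^2$ with probability tending to one. This proves the first limit.

Also, $\min_{i\in S}\|x_i\|\to\infty$ in probability. Since $\pi$ has a density, $\sup_{\|e\|=1}P(|e^{\mathrm T}\theta|\le a)\to0$ as $a\to0$. Outside an event of probability at most $n$ times this supremum,

$$\operatorname{tr}\mathcal I(S,\theta)\le\sum_{i\in S}\|x_i\|^2e^{-a\|x_i\|}=o_P(1).\qquad\square$$

### A.2 Proof of Proposition 2

We suppress $\theta$. For $j\in T\setminus S$, the Cauchy–Schwarz inequality gives

$$z_jz_j^{\mathrm T}\preceq g_j\mathcal I(S+j)\preceq g_j\mathcal I(S\cup T).$$

Summing over $j$ proves the first claim.

Let $T_0=\{j\in T:g_j>1/2\}$, so that $|T_0|\le2\Lambda$. For the remaining $j\in T\setminus S$, the first inequality above rearranges to $z_jz_j^{\mathrm T}\preceq2g_j\mathcal I(S)$. Sum these inequalities and add $\mathcal I(T\cap S)\preceq\mathcal I(S)$. □

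### A.3 Proof of Theorem 3

Two lemmas are needed.

**Lemma A.1.** *Let $\phi_j(U)\ge0$ satisfy $\sum_{j\in U}\phi_j(U)\le b$ for every $U\subseteq\{1,\dots,N\}$. Put $\gamma_j(S)=1\{j\notin S\}\phi_j(S+j)$. If $S$ is the set of values of $n\ge0$ independent draws from a distribution $p$, then $\sum_jp_jE\gamma_j(S)\le b/(n+1)$. Consequently, some random set $S$ of size at most $n$ has $E\gamma_j(S)\le b/(n+1)$ for every $j$.*

*Proof.* Let $U$ be the set of values of $n+1$ draws $i_0,\dots,i_n$. The sum in question is $E[1\{i_0\text{ occurs once}\}\phi_{i_0}(U)]$. By exchangeability it equals

$$\frac1{n+1}E\sum_{l=0}^n1\{i_l\text{ occurs once}\}\phi_{i_l}(U)\le\frac b{n+1}.$$

The last claim follows from the minimax theorem for the finite game with payoff $\gamma_j(S)$. □

For vectors indexed by $X$ in a $k$-dimensional Euclidean space, let $\Delta(X)=\det(\sum_{i\in X}z_iz_i^{\mathrm T})$. Let $\operatorname{vol}(X)$ be the largest absolute determinant of $k$ of the vectors. Both quantities equal one if $k=0$. The Cauchy–Binet formula gives

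$$\operatorname{vol}(X)^2\le\Delta(X)\le2^{|X|}\operatorname{vol}(X)^2. \tag{A.1}$$

If $X$ spans the space, $j\notin X$, and $\ell$ is the leverage of $j$ in $X+j$, then

$$\frac{\Delta(X+j)}{\Delta(X)}=\frac1{1-\ell},\quad\text{and this ratio does not increase when }X\text{ grows.} \tag{A.2}$$

**Lemma A.2.** *(i) If $X\subseteq Y$ and $X$ spans the space, then for any $Z$,*

$$\frac{\operatorname{vol}(Y\cup Z)}{\operatorname{vol}(Y)}\le2^k\,\frac{\operatorname{vol}(X\cup Z)}{\operatorname{vol}(X)}.$$

*(ii) Let $B$ be a basis of maximum volume in $C$, and let $G\subseteq B$ have $|G|$-dimensional volume $a$. Let $\operatorname{vol}'$ refer to the projections onto the orthogonal complement of $G$. For $X\subseteq C$,*

$$a\operatorname{vol}'(X)\le\operatorname{vol}(G\cup X)\le2^ka\operatorname{vol}'(X).$$

*Proof.* For any bases $B,B'$ and any $G\subseteq B$, take the Laplace expansion of $\det(B^{-1}B')$ along the rows indexed by $B\setminus G$. It has at most $2^k$ terms, so some $H\subseteq B'$ of size $k-|G|$ satisfies

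$$|\det B|\,|\det B'|\le2^k\,|\det(G,H)|\,|\det(B\setminus G,\,B'\setminus H)|.$$

For (i), take maximum-volume bases $B$ of $Y\cup Z$ and $B'$ of $X$, with $G=B\cap Y$. The two determinants on the right are at most $\operatorname{vol}(Y)$ and $\operatorname{vol}(X\cup Z)$.

For (ii), $|\det(G,H)|$ is $a$ times the absolute determinant of the projection of $H$. This gives the lower bound. For the upper bound, take a maximum-volume basis $B'$ of $G\cup X$, the claim being trivial if there is no basis. The determinants on the right are then at most $a\operatorname{vol}'(X)$ and $|\det B|$. □

*Proof of Theorem 3(a).* Suppose that all $t_{\max}$ rounds are run. Let $p_t$ be the sampling distribution in round $t$, and put $g_{tj}=g_j(S_t,\theta_t)$. The leverages in any set sum to at most $d$. Apply Lemma A.1 conditionally on the earlier rounds, with $\phi_j(U)$ the $\pi$-mean leverage of $j$ in $U$. It gives $E\sum_ip_{ti}g_{ti}\le d/(n+1)$.

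The final weight of $j$ is at most the final total weight. Since $g\log(1+\eta)\le\log(1+\eta g)\le\eta g$ for $g\in[0,1]$,

$$\log(1+\eta)\sum_tg_{tj}\le\log N+\eta\sum_t\sum_ip_{ti}g_{ti}.$$

Now $\theta_t$ is independent of $S_t$, and $\eta/\log(1+\eta)\le1+\eta/2$. Therefore

$$Eg_j(S_{t^*},\theta)=\frac1{t_{\max}}\sum_tEg_{tj}\le\Big(1+\frac\eta2\Big)\Big(1+\frac\eta3\Big)\frac d{n+1}\le\frac{(1+\eta)d}{n+1}.$$

Completing the set cannot increase $g_j$. □

*Proof of Theorem 3(b).* The mean of the finite array $\{g_j(S,\theta)\}_{j,S}$ is a convex combination of finitely many of its values. We may thus assume that $\pi$ has finite support.

Add a set $O$ of $d$ artificial points, with vectors $\sqrt\omega\,e_1,\dots,\sqrt\omega\,e_d$. It suffices to bound $Eg_j(S\cup O,\theta)$ for each $\omega>0$. Indeed, some $S$ then works along a sequence $\omega\to0$, and $g_j(S\cup O,\theta)\to g_j(S,\theta)$.

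*Step 1: reducing the dimension.* At stage $s=0,1,\dots$, each $\theta$ has a subspace $W_s$ of dimension $k_s$ and a set of retained points $C_s\supseteq O$. Initially $W_0=\mathbb R^d$ and all points are retained. The symbols $\Delta_s$ and $\operatorname{vol}_s$ refer to the vectors projected onto $W_s$. The projection of $O$ spans $W_s$.

For $U\subseteq\{1,\dots,N\}$, let $A(U)$ maximize $2^{-|A|}\Delta_s(A)$ over $A\subseteq O\cup(U\cap C_s)$. Break ties by a fixed ordering of all subsets. Deleting a member cannot increase the objective, so every member has leverage at least $1/2$. Hence $|A(U)|\le2k_s$.

Say that $U$ *misses* $j$ at $\theta$ if $j\notin O\cup U$ and $j\in A(U+j)$. If $j\in C_s$ is not missed, then either $j\in O\cup U$ or $A(U+j)=A(U)$. In both cases, maximality gives

$$\Delta_s\{A(U)+j\}\le2\Delta_s\{A(U)\}. \tag{A.3}$$

Let $n_s=\lfloor n2^{-s-2}\rfloor$, and apply Lemma A.1 with $\phi_j(U)=\pi\{j\in A(U)\}$. It gives a random set $U$ of size at most $n_s$, independent of $\theta$, that misses each $j$ with probability at most $2Ek_s/(n_s+1)$. Define

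$$C_{s+1}=\{j\in C_s:P(U\text{ misses }j\mid\theta)\le1/4\}.$$

This set contains $O$. By Markov's inequality,

$$\pi(j\in C_s\setminus C_{s+1})\le\frac{8Ek_s}{n_s+1}. \tag{A.4}$$

For each $\theta$, choose a basis $B_s\subseteq C_{s+1}$ of maximum volume in $W_s$. It does not depend on the realization of $U$, so the expected number of its members that are missed is at most $Ek_s/4$. Fix one realization $U_s$, common to all $\theta$, for which the $\pi$-mean of this number is at most $Ek_s/4$.

Put $A_s=A(U_s)$, and let $G_s$ consist of the members of $B_s$ not missed by $U_s$. Let $W_{s+1}$ be the orthogonal complement in $W_s$ of the projection of $G_s$. Then $Ek_{s+1}\le Ek_s/4$, so $Ek_s\le4^{-s}d$.

As $\pi$ has finite support, there is a stage $t$ at which $k_t=0$ for every $\theta$. Put $C=C_t$. Summing (A.4) gives

$$\pi(j\notin C)\le\sum_{s\ge0}\frac{8\cdot4^{-s}d}{n2^{-s-2}}=\frac{64d}n,\qquad\text{while}\qquad\sum_{s<t}|U_s|\le\frac n2. \tag{A.5}$$

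*Step 2: the retained points add little volume.* Fix $\theta$, and define

$$Y_s=O\cup A_s\cup\dots\cup A_{t-1},\qquad\Gamma_s=\frac{\operatorname{vol}_s(Y_s\cup C)}{\operatorname{vol}_s(Y_s)}.$$

Here $Y_t=O$ and $\Gamma_t=1$. Since $Y_{s+1}\cup C\subseteq C_{s+1}$, Lemma A.2(ii) gives

$$\operatorname{vol}_s(G_s\cup Y_{s+1}\cup C)\le2^{k_s}\Gamma_{s+1}\operatorname{vol}_s(G_s\cup Y_{s+1}).$$

Lemma A.2(i) then gives

$$\operatorname{vol}_s(G_s\cup Y_s\cup C)\le4^{k_s}\Gamma_{s+1}\operatorname{vol}_s(G_s\cup Y_s).$$

By (A.1)–(A.3) and the bounds $|G_s|\le k_s$ and $|A_s|\le2k_s$,

$$\operatorname{vol}_s(A_s\cup G_s)^2\le\Delta_s(A_s\cup G_s)\le2^{k_s}\Delta_s(A_s)\le8^{k_s}\operatorname{vol}_s(A_s)^2.$$

As $A_s\subseteq Y_s$, Lemma A.2(i) yields $\operatorname{vol}_s(G_s\cup Y_s)\le2^{5k_s/2}\operatorname{vol}_s(Y_s)$. Thus $\Gamma_s^2\le2^{9k_s}\Gamma_{s+1}^2$, and

$$E\log\Gamma_0^2\le9\log2\sum_sEk_s\le12d\log2. \tag{A.6}$$

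*Step 3: a D-optimal choice on the retained points.* Return to $\mathbb R^d$. For each $\theta$, let $Y^*$ be a maximum-volume basis in $Y_0$. Let $U^*$ maximize

$$F(U)=E\log\Delta\{Y^*\cup(U\cap C)\}$$

over subsets of $\{1,\dots,N\}$ of size $\lfloor n/2\rfloor$. Set $S=U^*\cup U_0\cup\dots\cup U_{t-1}$. This set does not depend on $\theta$ and has at most $n$ points.

Take a data point $j\notin S$, and put $U=U^*+j$. By optimality,

$$F(U)-F(U^*)\le\frac1{|U|}\sum_{i\in U}\{F(U)-F(U\setminus\{i\})\}. \tag{A.7}$$

For a fixed $\theta$, the contribution to this sum is $\sum-\log(1-\ell_i)$ over $i\in(U\cap C)\setminus Y^*$, where $\ell_i$ is the leverage in $Y^*\cup(U\cap C)$.

For $\ell_i\le1/2$ we have $-\log(1-\ell_i)\le2\ell_i\log2$, so these terms total at most $2d\log2$. The other indices form a set $H$ with $|H|\le2d$. Add them to $Y^*$ one at a time. By (A.2) and (A.1), their terms total at most

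$$\log\frac{\Delta(Y^*\cup H)}{\Delta(Y^*)}\le3d\log2+\log\Gamma_0^2.$$

Since $|U|>n/2$, (A.6) bounds (A.7) by $34d\log2/n<24d/n$.

If $j\in C$, then $g_j(S\cup O,\theta)\le\ell_j\le-\log(1-\ell_j)$, because $Y^*\cup U^*\subseteq S\cup O$. Otherwise use $g_j\le1$. With (A.5), this gives

$$Eg_j(S\cup O,\theta)\le\pi(j\notin C)+F(U)-F(U^*)\le\frac{88d}n.$$

Complete $S$ arbitrarily to size $n$. □

*Proof of (3) and (4).* Given the covariates, $T$ is independent of $(S,\theta)$, so $E\Lambda\le m\tau$. By Markov's inequality, $\Lambda\le m\tau/\alpha$ with probability at least $1-\alpha$. Apply Proposition 2. □

### A.4 Proof of Theorem 4

Take unit vectors $u_1,\dots,u_N$, any $d$ of which are independent. Let $\pi$ be uniform on $N!$ distinct parameter values, labeled by permutations $\sigma$. At the value $\sigma$, put $z_i=K^{\sigma(i)}u_{\sigma(i)}$. For distinct covariates, a smooth mean function can have these finitely many prescribed gradients.

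The vectors are exchangeable, and the leverages in $S+j$ sum to $d$. This gives the first claim.

Suppose that one of the $d$ longest vectors in $S\cup T$ is $z_j$ with $j\in T$. Choose a unit vector $a$, not depending on $K$, that is orthogonal to the longer vectors but not to $z_j$. Then

$$\frac{a^{\mathrm T}\mathcal I(S,\theta)a}{a^{\mathrm T}\mathcal I(T,\theta)a}\le\frac n{K^2(a^{\mathrm T}u_{\sigma(j)})^2}.$$

There are finitely many cases, so for large $K$ this ratio is always less than $c$. Domination then requires all $d$ longest vectors to lie in $S$. That event has probability $\binom nd/\binom{n+m}d\le(1+m/n)^{-d}$. □

### A.5 Proof of Corollary 5

The first claim follows from the monotonicity of $g_j$.

For the second, we use an elementary variance bound of the kind in Wang et al. (2019). In coordinate $j$, the subdata contains $r/2$ values at least $\tilde z_{(N-r/2+1)j}$ and $r/2$ values at most $\tilde z_{(r/2)j}$. Pair them, and use $(a-c)^2+(b-c)^2\ge(a-b)^2/2$. The centered sum of squares in that coordinate is then

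$$s_j\ge\frac r4\tilde D_{jj}\{1+o_P(1)\}.$$

Finally, $\mathcal I(S,\tilde\theta)$ dominates the centered sum of outer products, which dominates $\lambda_1(\tilde R)\operatorname{diag}(s_1,\dots,s_d)$. □

### A.6 Proofs of Theorems 6 and 7

Rotate the coordinates so that $\tilde\theta=\|\tilde\theta\|e_1$, and write $\theta_1$ for the first coordinate of $\theta$. Its density near zero is bounded uniformly in $\epsilon$. Hence there is $a\in(0,1)$, not depending on $\epsilon$, such that

$$\Theta=\{\theta:|\theta_1|\ge a,\ \|\theta-\tilde\theta\|\le\epsilon/a\}$$

has probability at least $1-\alpha/4$. On $\Theta$, the norm $\|\theta\|$ is bounded above and away from zero. Below, $c$ and $C$ are positive constants not depending on $N$, $n$, or $\epsilon$.

Put $m=\lfloor\alpha n/(704d)\rfloor$. By (3), any rule $T$ with at most $2m$ points satisfies $\mathcal I(S,\theta)\succeq\mathcal I(T,\theta)/2$ with probability at least $1-\alpha/2$. For parts (b), it therefore suffices to find such a rule that attains the stated orders with probability at least $1-\alpha/4$ at each $\theta\in\Theta$.

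**Lemma A.3.** *Let $Q$ be a region of volume $|Q|$ with $N|Q|\inf_Qf\ge2m$. There is a rule $T$, depending only on $Q$, $f$, and $m$ and selecting at most $m$ points, with the following property. Suppose that $H\subseteq Q$ has relative volume $q$. Suppose also that $y=y(x)\in\mathbb R^d$ has entries in $[-1,1]$ on $H$, and that $Eyy^{\mathrm T}\succeq cI$ for $x$ uniform on $H$. Then*

$$P\Big\{\sum_{i\in T,\ x_i\in H}y_iy_i^{\mathrm T}\succeq\frac{cmq}2I\Big\}\ge1-\frac2m-\frac{4d^2}{c^2mq}.$$

*Proof.* Accept each $x_i\in Q$ with probability $\inf_Qf/f(x_i)$, and keep the first $m$ accepted points. Accepted points are independent and uniform on $Q$. Their number is binomial with mean at least $2m$, so by Chebyshev's inequality it is less than $m$ with probability at most $2/m$.

For $m$ uniform points, the displayed sum has mean at least $cmqI$. Its expected squared Frobenius distance from its mean is at most $d^2mq$. Markov's inequality completes the proof. □

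*Proof of Theorem 6(a).* Since $t^2v(t)\le1$, we have $\theta^{\mathrm T}\mathcal I(S,\theta)\theta\le n$. Thus $\lambda_1\le n/a^2$ on $\Theta$.

Condition on the covariates and on $S$. Each $Y_i=x_i^{\mathrm T}\theta/\|x_i\|$ has density at most $C/\epsilon$. As $v\le1$ and $\int v=1$,

$$E\|z_i\|^2\le\min\{\|x_i\|^2,\ C\|x_i\|/\epsilon\}.$$

With probability tending to one, $\max_i\|x_i\|\le CL$. Hence $\operatorname{tr}\mathcal I=O_P(\min\{nL^2,nL/\epsilon\})$.

We also have $\|z_i\|^2\le Y_i^{-2}$. For any $b>0$,

$$P\Big(\min_{i\in S}|Y_i|\le\frac{b\epsilon}n\Big)\le Cb,\qquad E\sum_{i\in S}Y_i^{-2}\,1\Big\{|Y_i|>\frac{b\epsilon}n\Big\}\le\frac{Cn^2}{b\epsilon^2}.$$

Thus $\operatorname{tr}\mathcal I=O_P(n^2/\epsilon^2)$ as well. All these bounds are uniform in $n$, $\epsilon$, and the rule. □

*Proof of Theorem 6(b).* For $1\le\rho\le c_0L$, put $h=1+\epsilon\rho$ and

$$Q=[-h,h]\times[-\rho,\rho]^{d-1}.$$

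If $c_0$ is small enough, then $f\ge c_1N^{-1/4}$ on $Q$. Since $m\le\sqrt N$, Lemma A.3 applies for large $N$.

Fix $\theta\in\Theta$, let $b=a^2/d$, and write $x^{(l)}$ for coordinate $l$ of $x$. Define

$$y=b^{-1}\big(x^{\mathrm T}\theta,\ x^{(2)}/\rho,\ \dots,\ x^{(d)}/\rho\big)^{\mathrm T},\qquad H=\{x:y\in[-1,1]^d\}.$$

On $H$ we have $|x^{(1)}|\le(b+db\rho\epsilon/a)/a\le h$, so $H\subseteq Q$. Its relative volume is $q=b^d/(|\theta_1|h)\ge c/h$. For $x$ uniform on $H$, we have $Eyy^{\mathrm T}=I/3$ and $v(x^{\mathrm T}\theta)\ge v(1)$.

Let $P$ be the matrix of the map $x\mapsto(x^{\mathrm T}\theta,x^{(2)},\dots,x^{(d)})^{\mathrm T}$, whose norm is at most $C$. Suppose that $m\ge K_0h$ for a sufficiently large constant $K_0$. Lemma A.3 gives, with probability at least $1-\alpha/8$,

$$\mathcal I(T,\theta)\succeq\frac{cm}h\,P^{-1}\operatorname{diag}(1,\rho^2,\dots,\rho^2)P^{-\mathrm T}.$$

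The two smallest eigenvalues are then at least $cm/h$ and $cm\rho^2/h$.

Take the union of two such selections, one with $\rho=1$ and one with $\rho=\min\{c_0L,\ m/(2K_0\epsilon)\}$. For large $K$, both satisfy $1\le\rho\le c_0L$ and $m\ge K_0h$. The first gives $\lambda_1\ge cn$. The second gives $\lambda_2\ge c\min\{m\rho^2,m\rho/\epsilon\}\ge cJ$. □

*Proof of Theorem 7(a).* With probability tending to one, $\max_i\|x_i\|\le L+1$. Condition on such covariates and on $S$. Put $u=\theta/\|\theta\|$, let $x^\perp$ be the component of $x$ orthogonal to $u$, and let $\delta=\|x-Lu\|$.

We have $\|x^\perp\|\le\delta$ and $x^{\mathrm T}u\le L+2-\delta^2/(2L)$. On $\Theta$, it follows that

$$e^{x^{\mathrm T}\theta-L\|\theta\|}\Big(\frac{\|x^\perp\|^2}L+\frac{\|x\|^2}{L^2}\Big)\le Ce^{-a\delta^2/(4L)}. \tag{A.8}$$

If $\delta\le s\sqrt L$ and $\theta\in\Theta$, the component of $\theta$ orthogonal to $x$ has norm at most $Cs/\sqrt L$. That component has density at most $C\epsilon^{-(d-1)}$, so this event has probability at most $C\{s/(\epsilon\sqrt L)\}^{d-1}$.

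Integrating over $s$, and using also the trivial bound $C$, the expectation of (A.8) on $\Theta$ is at most $C\nu/n$. Sum over $S$ and apply Markov's inequality. The claim follows because $\lambda_d$ is at most the trace of $\mathcal I$, and $\lambda_{d-1}$ is at most the trace of its compression to $u^\perp$. □

*Proof of Theorem 7(b).* For $\theta\in\Theta$, we have $\|u-e_1\|\le C\epsilon$. Within the shell $L-2\le\|x\|\le L-1$, define

$$Q=\Big\{x:\Big\|\frac x{\|x\|}-e_1\Big\|\le C\epsilon+L^{-1/2}\Big\},\qquad H=\Big\{x:\Big\|\frac x{\|x\|}-u\Big\|\le L^{-1/2}\Big\}.$$

Then $H\subseteq Q$, and a comparison of the two spherical caps gives $q\ge c\nu/n$. For large $N$, we have $N|Q|\inf_Qf\ge ce^L\ge2m$.

On $H$ we have $x^{\mathrm T}u\ge L-3$, so $e^{x^{\mathrm T}\theta}\ge ce^{L\|\theta\|}$. In an orthonormal basis beginning with $u$, put $y=(x^{\mathrm T}u/L,\ x^\perp/\sqrt L)$. Its entries lie in $[-1,1]$ on $H$.

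By symmetry about $u$, the matrix $Eyy^{\mathrm T}$ is diagonal and its last $d-1$ entries are equal. It is at least $cI$, because $x^{\mathrm T}u\ge L/2$ on $H$ and a fixed fraction of $H$ has $\|x^\perp\|\ge c\sqrt L$.

For $\nu\ge K$, Lemma A.3 now gives $\mathcal I(T,\theta)\succeq cJ\operatorname{diag}(L^2,L,\dots,L)$ in this basis, with probability at least $1-\alpha/4$. □
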